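\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\bar\mu}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Two-sided bounds and sharp asymptotics for the rate of convergence of a periodic $M_t|M_t|S$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Let $\gamma$ be the exponential rate at which a stable $M_t|M_t|S$ queue with $1$-periodic intensities forgets its initial state. We determine $\min(\gamma,1)$ up to absolute constants, for every $S$ and all integrable intensities. When relaxation is slow compared with the period and the service time, $\gamma$ is asymptotically equal to the spectral gap of an explicit time-homogeneous diffusion. For intensities of a fixed nondegenerate shape this equivalence holds as $S\to\infty$, uniformly in the load. For smooth shapes with a nondegenerate minimum of the cumulative net input, $\gamma$ has a phase transition at distance of order $S^{-3/5}$ from the critical load. A class of state-dependent catastrophes is also treated.

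\section{Introduction}

To compute the limiting characteristics of a periodic queue, one solves the Kolmogorov system until the initial condition is forgotten. It is therefore necessary to know how fast this happens. For the $M_t|M_t|S$ queue the standard tool is the logarithmic norm, see \cite{z95,gz04}, and see \cite{zkk,z16,z20} for models with catastrophes.

Let $\bl$, $\bmu$ be the mean arrival and service intensities, and put
$$
\rho=\frac{\bl}{S\bmu},\qquad H=\left(\sqrt{S\bmu}-\sqrt{\bl}\right)^2 .
$$
With geometric weights the logarithmic norm shows that the rate of convergence $\gamma$ is at least $H$ if $(1-1/S)^2\le\rho<1$, and at least $\bmu-\bl/(S-1)$ for smaller $\rho$. Neither bound exceeds $\bmu(1-\rho)$, and neither depends on how the load is distributed over the period. Zeifman, Korotysheva and Korolev \cite{zkk} discuss the best attainable rate in a lightly loaded example with $S=10^{12}$. Our question is what the true rate is when such a system carries an arbitrary load.

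For constant intensities the answer is known. Van Doorn \cite{vd} showed that $\gamma=H$ exactly when $\rho$ is at least a certain threshold. Gamarnik and Goldberg \cite{gg} proved that this threshold satisfies $1-\rho\sim1.85772\ldots S^{-1/2}$ and found the limit of $\gamma$ in the Halfin--Whitt regime; see also \cite{lk,nvm}. For time-dependent intensities there are many-server fluid and diffusion limits on finite intervals \cite{mmr}. For queues with abandonment there are also limits of the periodic regime \cite{pu} and results on loss of memory in the fluid model \cite{lw}. These results do not identify $\gamma$.

In Section 2 we find $\min(\gamma,1)$ up to absolute constants for every stable $1$-periodic queue. We also show that $\gamma$ is asymptotically equal to the spectral gap $\Gamma$ of an explicit homogeneous diffusion as $\Gamma/\min(\bmu,1)\to0$. Both results are uniform in $S$ and require no regularity of the intensities.

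In Section 3 the shape of the intensities is fixed and $S\to\infty$. Under a nondegeneracy condition, $\gamma/\Gamma\to1$ uniformly in $\rho\in(0,1)$. Under a power-law condition we obtain the periodic counterpart of the theorem of \cite{gg}. For instance, for non-proportional sinusoidal intensities with a positive service rate, $\gamma=H$ until $1-\rho$ reaches the order $S^{-3/5}$. Further from the critical load, but with $\rho$ still tending to one, $\gamma$ is of order $(1-\rho)^{1/3}$. Section 4 adds catastrophes whose rates decrease regularly with the queue length, and Section 5 contains an example.

The proofs use two known ideas. One is to pass to increments in the initial state. This is the triangular transformation of \cite{z95}, which we use in the Feynman--Kac form of \cite{cj}. The other is averaging over the period, which goes back to \cite{kh}. A limit theorem on finite time intervals does not control a decay rate, so we construct sub- and supersolutions on the whole state space.

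Let $X(t)$ be the number of customers. Until Section 4 it is the birth-death process with rates $\lambda_k(t)=\lambda(t)$ and $\mu_k(t)=\min(k,S)\mu(t)$. The functions $\lambda,\mu$ are nonnegative, $1$-periodic and integrable on $[0,1]$. A bar denotes the integral over $[0,1]$. We always assume that $0<\rho<1$, and we put $d=S\bmu-\bl$.

Let $\vp^k(t)$ and $E(t,k)$ be the distribution and the mean of $X(t)$ given $X(0)=k$, and let $\|\cdot\|$ be the $l_1$-norm. The {\it rate of convergence} is
\begin{equation}\label{gamma}
\gamma=-\lim_{t\to\infty}\frac1t\ln\|\vp^k(t)-\vp^0(t)\|
=-\lim_{t\to\infty}\frac1t\ln\bigl(E(t,k)-E(t,0)\bigr).
\end{equation}
Lemma \ref{l1} shows that the limits exist, coincide and do not depend on $k\ge1$. We write $\wedge$ and $\vee$ for minimum and maximum, and $y^+=y\vee0$.

\section{Ergodicity bounds}

Consider the fluid equation
\begin{equation}\label{fluid}
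x'(t)=\lambda(t)-\mu(t)\,(x(t)\wedge S).
\end{equation}
Its solutions are strictly ordered, and the distance between two of them does not increase. Hence $x(1)-x(0)$ is a nonincreasing function of $x(0)$. It is positive at $0$ and equals $-d$ for large $x(0)$, so a periodic solution exists. Every periodic solution satisfies $\int_0^1\mu\,(x\wedge S)\,dt=\bl$. If there were two, the lower one would be at least $S$ almost everywhere with respect to $\mu\,dt$, contrary to $d>0$. From now on $x(t)$ is the unique periodic solution. It is nonnegative and depends continuously on $\lambda\in L_1[0,1]$. Put
$$
\theta=\int_0^1\mu\,\one\{x<S\}\,dt,\qquad
b(y)=\int_0^1\mu\,\bigl[x\wedge S-(x+y)\wedge S\bigr]\,dt .
$$
The function $b$ is convex and nonincreasing, and $b(0)=0$. Define
\begin{equation}\label{Gamma}
\Gamma=\inf\left\{\int_\R\Bigl(\bl g'^2+\Bigl(\frac{b^2}{4\bl}-\frac{b'}2\Bigr)g^2\Bigr)dy:\ \int_\R g^2\,dy=1\right\}.
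\end{equation}
Here and below, test functions in quadratic forms are Lipschitz and have bounded support. The number $\Gamma$ is the spectral gap of the diffusion with generator $\bl f''+bf'$ (see \cite{bj}), but we use only the definition (\ref{Gamma}). Finally, let $w_*$ be the unique positive root of $w|b(w)|=\bl$, that is,
\begin{equation}\label{wstar}
w_*\int_0^1\mu(t)\min\bigl(w_*,(S-x(t))^+\bigr)\,dt=\bl,
\qquad\mbox{and put}\quad \tau_*=\frac{\bl}{w_*^2}.
\end{equation}

\begin{theorem}\label{t1}
Let $S\ge1$, and let $\lambda,\mu$ be any $1$-periodic intensities with $0<\rho<1$.

{\rm(i)} We have $\tau_*/4\le\Gamma\le6\tau_*$, and for an absolute constant $C$,
\begin{equation}\label{two}
C^{-1}\min(\tau_*,1)\le\min(\gamma,1)\le C\min(\tau_*,1).
\end{equation}

{\rm(ii)} For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that the condition $\Gamma\le\min(\bmu,1)/C_\varepsilon$ implies
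\begin{equation}\label{sharp}
(1-\varepsilon)\Gamma\le\gamma\le(1+\varepsilon)\Gamma
\end{equation}
and, for all $k\ge1$ and $t\ge0$,
\begin{equation}\label{pref}
\tfrac12\|\vp^k(t)-\vp^0(t)\|\le E(t,k)-E(t,0)\le
C_\varepsilon k\,e^{C_\varepsilon(k-x(0))^+/w_*}e^{-(1-\varepsilon)\Gamma t}.
\end{equation}
\end{theorem}

The proof needs four lemmas. The first reduces the problem to inequalities for one positive matrix. Put
$$
I(t)=\int_0^t\mu(s)\one\{X(s)<S\}\,ds,
$$
$$
K(s,t)f(k)=\E\bigl[e^{I(s)-I(t)}f(X(t))\,\big|\,X(s)=k\bigr],
$$
and write $I=I(1)$, $K=K(0,1)$. By the monotone coupling, $K(s,t)$ preserves the class of nonnegative nondecreasing functions.

\begin{lemma}\label{l1}
The limits in {\rm(\ref{gamma})} exist, coincide and do not depend on $k\ge1$. We have $\gamma\le H\wedge\bmu$, and $\gamma$ does not increase when $\lambda$ is increased pointwise. Moreover:

{\rm(a)} if $f\ge1$ and $Kf\le e^{-a}f$, then $\gamma\ge a$;

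{\rm(b)} if $f\ge0$ is bounded, $f\not\equiv0$ and $Kf\ge e^{-a}f$, then $\gamma\le a$.
\end{lemma}

{\bf Proof.} Couple the queues started from $k$ and $k+1$ so that they make the same jumps, except that the extra customer leaves at rate $\mu\one\{X<S\}$, where $X$ is the smaller queue. This gives
\begin{equation}\label{FK}
E(t,k+1)-E(t,k)=K(0,t)\one(k)
\end{equation}
and the first of the inequalities
\begin{equation}\label{TV}
\tfrac12\|\vp^k-\vp^0\|\le E(t,k)-E(t,0)\le t^2\|\vp^k-\vp^0\|+\E_k[X(t);X(t)>t^2].
\end{equation}
The second follows by splitting the mean at the level $t^2$. The last term decays faster than any exponential, since $X(t)-k$ is at most the number of arrivals. As (\ref{FK}) is monotone in $t$, it suffices to study $(K^n\one(k))^{1/n}$.

All entries of $K$ are positive. By supermultiplicativity, $K^n(k,k)^{1/n}$ tends to a limit $r>0$ that does not depend on $k$, and $K^n(k,k)\le r^n$. Hence $K^n(k,j)\le r^{n+1}/K(j,k)$. As $k\to\infty$, $K^n(k,k)$ tends to the probability that independent Poisson variables with means $n\bl$ and $nS\bmu$ are equal. This probability is $e^{-nH+o(n)}$, so $r\ge e^{-H}$.

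For $q(k)=\rho^{-k/2}$, dominated convergence gives $Kq(k)/q(k)\to e^{-H}$ as $k\to\infty$. Thus for $r_1>r$ we have $Kq\le r_1q+q_0$ with a finitely supported $q_0\ge0$. Iterating,
$$
K^n\one(k)\le K^nq(k)\le r_1^nq(k)+\sum_{j<n}r_1^{n-1-j}K^jq_0(k)=O(r_1^n).
$$
So (\ref{gamma}) holds with $\gamma=-\ln r\le H$. Claims (a) and (b) follow by iteration. The remaining claims hold because $I\le\bmu$ and because additional arrivals can only decrease $I(t)$.
\eop

Next we study the limiting problem. For a convex nonincreasing $B:\R\to\R$ with $B(0)=0$, let $-\kappa$ be its right derivative, and put
$$
W=\frac{B^2}4+\frac\kappa2,\quad
\cE_J(g)=\int_J(g'^2+Wg^2),\quad |g|_J^2=\int_Jg^2,\quad
\Lambda(B)=\inf_g\frac{\cE_\R(g)}{|g|_\R^2}.
$$
We record two elementary facts.

First, let $J$ be an interval of length at least $1$ with left endpoint $z_1$. Suppose that $a>0$ and that $\cE_J(g)\ge a|g|_J^2$ whenever $g(z_1)=0$. Then for all $g$ and all $r>0$,
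\begin{equation}\label{robin}
\cE_J(g)+rg(z_1)^2\ge\frac{a\,|g|_J^2}{1+(1+\sqrt a)^2/r}.
\end{equation}
Indeed, we may take $g\ge0$. Applying the hypothesis to the function $\bigl(g(z)-g(z_1)(1+z_1-z)^+\bigr)^+$ gives $\sqrt a\,(|g|_J-g(z_1))\le\cE_J(g)^{1/2}+g(z_1)$. The Cauchy--Schwarz inequality then gives (\ref{robin}).

Second, let $g''=(W-a)g$ on $J=[z_1,z_2]$. For Lipschitz $\chi$, integration by parts gives
\begin{equation}\label{parts}
\cE_J(\chi g)-a|\chi g|_J^2=\int_J\chi'^2g^2+\bigl[\chi^2gg'\bigr]_{z_1}^{z_2}.
\end{equation}
If $g>0$, then $u=g'/g-B/2$ satisfies
\begin{equation}\label{ric}
u'+u^2+Bu=\kappa-a .
\end{equation}
The derivative of $u\exp\int(u+B)$ has the sign of the nonincreasing function $\kappa-a$. Therefore, if $u(z_2)>0$, then
\begin{equation}\label{sign}
u(z_1)\ge0\ \Rightarrow\ u\ge0\mbox{ on }J,\qquad u(z_1)=0\ \Rightarrow\ \kappa(z_1)>a .
\end{equation}

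\begin{lemma}\label{l2}
Let $B(1)=-1$ and $R\ge10$. Put
$$
z_1=\min\{z:\ \kappa(z)\le R^4,\ B(z)\le R\},
$$
and let $\Lambda_R$ be the lowest Dirichlet eigenvalue of $-g''+Wg$ on $[z_1,2R]$. Then $-R\le z_1\le1$ and $1/4\le\Lambda(B)\le\Lambda_R\le6$. For an absolute constant $C_1$,
\begin{equation}\label{loc1}
\Lambda(B)\ge\Lambda_R-C_1/R,\qquad B(R)^2/4\ge\Lambda_R-C_1/R,
\end{equation}
\begin{equation}\label{loc2}
\cE_{[z_1,\infty)}(g)+\tfrac R4\,g(z_1)^2\ge(\Lambda_R-C_1/R)\,|g|^2_{[z_1,\infty)}\quad\mbox{for all }g.
\end{equation}
Consequently, without the normalization $B(1)=-1$, if $B_n\to B$ pointwise and $B(1)<0$, then $\Lambda(B_n)\to\Lambda(B)$.
\end{lemma}

{\bf Proof.} By convexity, $\kappa\ge1$ on $(-\infty,0]$ and $\kappa\ge1-|B|$ on $[0,1]$. Also $\kappa(z)\le|B(z)|/z$ for $z>0$, and $1\le|B(z)|\le z$ for $z\ge1$. Hence $W\ge1/4$ everywhere and $-R\le z_1\le1$. Testing on $[1,3]$ gives $\Lambda_R\le\pi^2/4+9/4+1/2<6$. Testing on $[R/2,R]$ gives
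$$
\Lambda_R\le B(R)^2/4+|B(R)|/R+4\pi^2/R^2 .
$$
This proves the second inequality in (\ref{loc1}) if $|B(R)|\le5$. Otherwise that inequality follows from $\Lambda_R\le6$.

Let $\vartheta$ be the continuous function equal to $0$ for $z\le R$, equal to $\pi/2$ for $z\ge2R$, and linear in between. On $J=[z_1,\infty)$, for $g(z_1)=0$,
$$
\cE_J(g)=\cE_J(g\cos\vartheta)+\cE_J(g\sin\vartheta)-\int_J\vartheta'^2g^2\ge(\Lambda_R-O(1/R))|g|_J^2,
$$
because $W\ge B(R)^2/4$ on $[R,\infty)$. Now (\ref{robin}) gives (\ref{loc2}).

Either $B(z_1)=R$, or $\kappa>R^4$ on $J'=(-\infty,z_1)$. In both cases $W\ge R^2/4$ on $J'$. Since $g'^2+R^2g^2/16\ge Rgg'/2$, we get $\cE_{J'}(g)\ge\frac R4g(z_1)^2+6|g|_{J'}^2$. Together with (\ref{loc2}) this proves the first inequality in (\ref{loc1}).

For the last claim, note that replacing $B(z)$ by $sB(sz)$ multiplies $\Lambda$ by $s^2$. The roots of $s|B_n(s)|=1$ converge to the root of $s|B(s)|=1$, so we may assume that $B_n(1)=B(1)=-1$. Then $\Lambda(B_n)$ and $\Lambda(B)$ are within $C_1/R$ of the corresponding Dirichlet eigenvalues on $[-R,2R]$. These eigenvalues converge, since $W_n\to W$ in $L_1[-R,2R]$ by convexity.
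\eop

We return to the queue. Given a scale $w>0$, put
$$
\tau=\frac{\bl}{w^2},\qquad B(z)=\frac{b(wz)}{\tau w},\qquad Z(t)=\frac{X(t)-x(t)}w .
$$
Then $\Gamma=\tau\Lambda(B)$. At integer times we label a state $k$ by $z=(k-x(0))/w$. If $Z(0)=z$, then
$$
Z(t)=z+D(t)+N(t),\qquad D(t)=\int_0^tB_s(Z(s))\,ds,
$$
where $N$ is a martingale and $B_s(z)=\mu(s)[x(s)\wedge S-(x(s)+wz)\wedge S]/w$. Each $B_s$ is convex, nonincreasing and zero at $0$. Its right derivative is $-\kappa_s$, where $\kappa_s(z)=\mu(s)\one\{x(s)+wz<S\}$, and
$$
\int_0^1B_s(z)\,ds=\tau B(z),\qquad\int_0^1\kappa_s(z)\,ds=\tau\kappa(z),\qquad I=\int_0^1\kappa_s(Z(s))\,ds .
$$

Call a sequence of queues and scales {\it admissible} if $\bmu\ge1$, $\rho\to1$, $\tau\to0$ and $B(1)$ is bounded. The number of servers and both intensities may vary along the sequence. Note that $w\to\infty$. Statements about such a sequence refer to its sufficiently late terms. Put
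$$
\eta=\tau^{1/4},\qquad N^*=\sup_{t\le1}|N(t)|,\qquad\cG=\{N^*\le\eta/4\}.
$$

\begin{lemma}\label{l3}
Fix $s,C_0>0$. Along an admissible sequence, uniformly in the initial state $z$, in $t\le1$ and in bounded $v$,
\begin{equation}\label{expm}
\E e^{sN^*/\sqrt\tau}=O(1),\quad\E[e^{sN^*};\cG^c]=o(\tau),\quad\E e^{vN(1)}\le e^{\tau v^2+o(\tau)},
\end{equation}
\begin{equation}\label{var}
\E N(1)^2=2\tau+o(\tau)+O(\tau)\,\E(I\wedge1),
\end{equation}
\begin{equation}\label{path}
Z(t)\le z^++2N^*,\qquad\mbox{and}\quad Z(t)\ge z\wedge C_0-\eta\ \mbox{ on }\cG .
\end{equation}
\end{lemma}

{\bf Proof.} The martingale $wN$ is a compensated sum of jumps $\pm1$ of total intensity at most $\lambda+S\mu$. Hence
$$
\ln\E e^{uwN(1)}\le(\bl+S\bmu)(e^{|u|}-1-|u|).
$$
Taking $u=v/w$ gives the third bound in (\ref{expm}). Taking $u=\pm s/\sqrt{\bl}$ and using $\bl\ge1/2$ and Doob's inequality gives the first. The second follows from the first. Next,
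$$
w^2\E N(1)^2=\bl+\E\int_0^1\mu\,(X\wedge S)\,dt .
$$
The integral lies between $S\bmu-SI$ and $S\bmu$, and $I\le\bmu(I\wedge1)$. This gives (\ref{var}).

The drift of $Z$ is nonpositive above $0$, and it is at least $B_s(C_0)$ below $C_0$. To obtain (\ref{path}), consider the increment of $Z$ since it was last at or below $z^+$, respectively at or above $z\wedge C_0$, and use $\tau|B(C_0)|=o(\eta)$.
\eop

The next lemma is the main step. To the left of $z_1$ the drift is not assumed to be bounded, and averaging may fail there. Convexity shows that any additional upward displacement in this region is paid for by a small part of the factor $e^{-I}$.

\begin{lemma}\label{l4}
Fix $\delta\in(0,1/4]$ and $A,V,C_0\ge1$, and put $\omega=\delta/(2V)$. For each term of an admissible sequence let numbers $a$ and $z_1\le C_0$ and a function $v:\R\to[0,V]$ be given. Assume that $a$, $z_1$, $B(z_1)$ and the Lipschitz constant of $v$ are bounded, that $\kappa(z_1)\le A$, that $v=0$ on $(-\infty,z_1-\omega]$, and that
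\begin{equation}\label{ineq}
v'+v^2+B(z\vee z_1)\,v\le(1-2\delta)(\kappa\wedge A)-a\quad\mbox{for a.e. }z\le C_0+1 .
\end{equation}
Then $f(z)=\exp\int_{-\infty}^{z+2\eta}v$ satisfies $Kf\le(1-a\tau+o(\tau))f$, uniformly over the states $z\le C_0$.
\end{lemma}

{\bf Proof.} The function $Kf$ is nondecreasing, $f=1$ for $z\le z_1-\omega-2\eta$, and the spacing $1/w$ of the states tends to zero. So it suffices to consider $z_1-3\omega/2\le z\le C_0$. By (\ref{expm}) and (\ref{path}), the event $\cG^c$ contributes $o(\tau)$ to $Kf(z)$.

Put $\hat z=(z-\eta)\vee z_1$. On $\cG$ we have $Z(s)\ge z-\eta\ge z_1-2\omega$. Using monotonicity of $B_s$ when $Z(s)\ge z_1$ and convexity when $Z(s)<z_1$, we get
$$
B_s(Z(s))\le B_s(\hat z)+2\omega\,\kappa_s(Z(s)).
$$
This has two consequences on $\cG$.

First, $Z(1)\le z+\Delta+2\omega I$, where $\Delta=N(1)+\tau B(\hat z)$. Hence $f(Z(1))\le f(z+\Delta)e^{\delta I}$.

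Second, if $I<\tau A$, then $D(t)\le\tau|B(\hat z)|+2\omega\tau A$ for all $t\le1$. In that case $Z(t)\le z+\eta$ throughout the period, and so $I\ge\tau\kappa(z+\eta)$. Thus in every case $I\ge\tau\hat\kappa$, where $\hat\kappa=\kappa(z+\eta)\wedge A$.

Consequently, on $\cG$,
$$
e^{-I}f(Z(1))\le e^{-(1-2\delta)\tau\hat\kappa}\Bigl(1-\frac\delta2(I\wedge1)\Bigr)f(z+\Delta).
$$
Let $\hat v=v(z+2\eta)$, and let $Q$ be the essential supremum of $v'+v^2$ on $[z+\eta,z+3\eta]$. Since $|\Delta|\le\eta$ on $\cG$, Taylor's formula gives
$$
f(z+\Delta)\le f(z)\bigl(1+\hat v\Delta+\tfrac12(Q+o(1))\Delta^2\bigr).
$$
Take expectations and use (\ref{expm}) and (\ref{var}):
$$
\frac{Kf(z)}{f(z)}\le e^{-(1-2\delta)\tau\hat\kappa}
\Bigl[1+\tau\bigl(Q+\hat vB(\hat z)\bigr)+\Bigl(O(\tau)-\frac\delta4\Bigr)\E(I\wedge1)\Bigr]+o(\tau).
$$
The term containing $\E(I\wedge1)$ is nonpositive. The functions $v$ and $B(\cdot\vee z_1)$ have bounded Lipschitz constants and $\kappa$ is nonincreasing. So (\ref{ineq}) gives $Q+\hat vB(\hat z)\le(1-2\delta)\hat\kappa-a+o(1)$, and the lemma follows.
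\eop

{\bf Proof of Theorem \ref{t1}.} Take $w=w_*$. Then $\tau=\tau_*$ and $B(1)=-1$, and Lemma \ref{l2} gives $\tau_*/4\le\Gamma\le6\tau_*$.

Replacing $\lambda(t),\mu(t)$ by $n\lambda(nt),n\mu(nt)$ is a change of the time unit. It multiplies $\bmu,\gamma,\Gamma,\tau_*$ by $n$ and preserves $w_*$ and $x(0)$. If $\bmu<1$, we choose an integer $n$ with $1\le n\bmu\le2$. So it suffices to prove (ii) for $\bmu\ge1$.

Since $\int_0^1\mu(S-x)^+dt=d$, for $y>0$ we have $d\min(1,y/S)\le|b(y)|\le\min(d,\theta y)$. Also $\tau_*=|b(w_*)|/w_*=b(w_*)^2/\bl$. Considering the cases $w_*\le S$ and $w_*>S$, we obtain
\begin{equation}\label{taub}
\bmu(1-\rho)^2\le\tau_*\le\min(\theta,\,d^2/\bl).
\end{equation}
Hence every sequence of queues with $\bmu\ge1$ and $\Gamma\to0$ is admissible. Take such a sequence, fix a large $R$, and use the notation of Lemma \ref{l2}.

\smallskip
{\it Lower bound for $\gamma$.} Put $a=\Lambda_R-(C_1+1)/R>0$. Let $u_1=0$ if $B(z_1)=R$, and $u_1=R$ otherwise. Solve $g''=(W-a)g$ on $[z_1,\infty)$ with
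$$
g(z_1)=1,\qquad g'(z_1)=u_1+B(z_1)/2\ge R/4 .
$$
The function $g$ has no zero. Otherwise (\ref{parts}) with $\chi=1$, applied up to the first zero, would contradict (\ref{loc2}).

Moreover, $g'(z_2)\ge0$ for some $z_2\in[R,2R]$. Indeed, suppose that $g$ decreases on $[R,2R]$. Then $\int_R^{2R}g^2\sin^2\vartheta\le\int_R^{2R}g^2\cos^2\vartheta$. For $\chi=\cos\vartheta$ this gives $\int\chi'^2g^2\le(\pi/2R)^2\int\chi^2g^2$, and (\ref{parts}) again contradicts (\ref{loc2}).

On $[z_1,z_2]$ put $u=g'/g-B/2$. Then $u(z_1)=u_1$ and $u(z_2)\ge|B(R)|/2$, so $u\ge0$ by (\ref{sign}). By (\ref{ric}), $(u+B)'=-a-u(u+B)$. Hence $u+B\le2R$ and $u\le4R$. Set
$$
\delta=1/R,\quad V=4R,\quad\omega=1/(8R^2),\quad A=R^4,\quad C_0=2R+3 .
$$
Extend $u$ continuously to $\R$ as follows. It is zero for $z\le z_1-\omega$ and linear on $[z_1-\omega,z_1]$. To the right of $z_2$ it decreases with slope $-A$ until it reaches $|B(R)|/2$, which happens before $2R+1$, and then it stays constant. We claim that
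\begin{equation}\label{uineq}
u'+u^2+B(z\vee z_1)u\le\kappa\wedge A-a\quad\mbox{a.e. on }\R .
\end{equation}
On $[z_1,z_2]$ this is (\ref{ric}). For $z<z_1$ and $u_1=0$ it follows from (\ref{sign}). For $z<z_1$ and $u_1=R$ we have $\kappa>A$, and the left side is at most $8R^3+2R^2\le A-6$. On the decreasing piece the left side is at most $-A+16R^2\le-a$. On the final piece it is at most $-B(R)^2/4\le-a$, by (\ref{loc1}).

By (\ref{uineq}), the function $v=(1-2\delta)u$ satisfies (\ref{ineq}) with $a'=(1-2\delta)a$ in place of $a$. Its Lipschitz constant is bounded in terms of $R$. Lemma \ref{l4} gives
\begin{equation}\label{super}
Kf\le e^{-a'\tau+o(\tau)}f
\end{equation}
for $z\le C_0$. Now let $z>C_0$, and put $v_\infty=(1-2\delta)|B(R)|/2$. On $\cG$ the process $Z$ stays above $2R+2$, so $D(1)\le\tau B(R)$. By (\ref{expm}) and (\ref{path}),
$$
\frac{Kf(z)}{f(z)}\le e^{\tau v_\infty B(R)}\E e^{v_\infty N(1)}+\E[e^{2v_\infty N^*};\cG^c]\le e^{-a'\tau+o(\tau)} .
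$$
So (\ref{super}) holds uniformly over all states, and Lemma \ref{l1} gives $\gamma\ge(a'-o(1))\tau$.

\smallskip
{\it Upper bound for $\gamma$.} Let $g_0\ge0$ be the Dirichlet ground state on $J=[z_1,2R]$. Put $\varphi=g_0\exp(-\frac12\int B)$, normalized by $\max\varphi=1$. Then
$$
\varphi''+B\varphi'-\kappa\varphi=-\Lambda_R\varphi .
$$
The coefficients are bounded on $J$ in terms of $R$. Apply Gronwall's inequality from the point of maximum. It shows that $\varphi'$ and $\varphi''$ are bounded and that $\varphi^2+\varphi'^2\ge c_R>0$, with constants depending only on $R$. For $F=\varphi+\varphi^2/R$ and $a''=\Lambda_R+7/R$ we have, on $J$,
\begin{equation}\label{sub}
F''+BF'+(a''-\kappa)F=\frac{7\varphi+2\varphi'^2+(\kappa-\Lambda_R+7/R)\varphi^2}R\ge\frac{c_R}R .
\end{equation}
Extend $F$ beyond $J$ as a $C^1$ function whose second derivative outside $J$ equals $\mathop{\rm ess\,sup}_J|F''|$. At the endpoints $F=0$ and $F'^2\ge c_R$. Hence $F\le0$ at all points outside $J$ within distance $\eta$ of $J$.

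Put $f_0(z)=(F\one_J)(z-2\eta)$. This function is bounded, nonnegative and positive at some states. Consider a state $z$ with $y=z-2\eta\in J$. On $\cG$ we have $Z(t)\ge z-\eta>z_1$. It follows that
$$
I\le\tau\kappa(y+\eta)\le\tau A,\qquad|Z(t)-z|\le\eta,\qquad D(1)=\tau B(y)+o(\tau).
$$
Lemma \ref{l3} and Taylor's formula give
\begin{align*}
Kf_0(z)&\ge e^{-\tau\kappa(y+\eta)}\,\E[F(Z(1)-2\eta);\cG]\\
&\ge F(y)+\tau\Bigl[\mathop{\rm ess\,inf}_{[y-\eta,y+\eta]}F''+B(y)F'(y)-\kappa(y+\eta)F(y)\Bigr]-o(\tau).
\end{align*}
Points outside $J$ do not affect the infimum. By (\ref{sub}) and the monotonicity of $\kappa$, the bracket is at least $-a''F(y)+c_R/R-o(1)$. Thus $Kf_0\ge(1-a''\tau)f_0$ at these states. At all other states $f_0=0$, so the inequality holds there too. Lemma \ref{l1} gives $\gamma\le(a''+o(1))\tau$.

\smallskip
{\it Conclusion.} By Lemma \ref{l2}, both $a'$ and $a''$ equal $\Lambda(B)(1+O(1/R))$, with an absolute constant in $O$. Choose $R$ in terms of $\varepsilon$. Then (\ref{sharp}) holds for all late terms of the sequence. So does (\ref{pref}), by (\ref{FK}), (\ref{TV}), (\ref{super}) and the bound $1\le f(z)\le e^{V(z^++R+2)}$. The sequence was arbitrary, so (ii) is proved.

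It remains to prove (\ref{two}). Let $\bmu\ge1$. By (ii) there is an absolute $\tau_0\in(0,1)$ such that $\tau_*/8\le\gamma\le9\tau_*$ whenever $\tau_*\le\tau_0$. If $\tau_*>\tau_0$, multiply $\lambda$ by a factor increasing from $1$ to $1/\rho$. Then $\tau_*$ changes continuously and tends to $0$ by (\ref{taub}), so it takes the value $\tau_0$. Since $\gamma$ can only decrease, the original queue has $\gamma\ge\tau_0/8$. This proves (\ref{two}) for $\bmu\ge1$. If $\bmu<1$, change the time unit as above. After this change $\gamma$ and $\tau_*$ are at most $2$, so their ratio lies between two positive absolute constants.
\eop

\begin{remark}
{\rm Since $\gamma,\tau_*\le\bmu$, the ratio $\gamma/\tau_*$ is always bounded above and below in terms of $\max(\bmu,1)$. Absolute constants are asserted only for the truncated quantities in (\ref{two}). Thus Theorem \ref{t1} gives the order of the relaxation time $1/\gamma$ rounded up to a whole number of periods.}
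\end{remark}

\begin{remark}
{\rm The inequality $\gamma\le\bmu$ shows that the parameter $\varepsilon$ in Theorem 3 of \cite{zkk} must be restricted when $S>1$. In the absence of catastrophes, $\varepsilon\le1/(S-1)$ suffices for the proof given there.}
\end{remark}

\section{Large number of servers}

Fix $1$-periodic functions $\ell,\mu\ge0$ with $\bar\ell=\bmu\in(0,\infty)$, and let
$$
\lambda(t)=S\rho\,\ell(t).
$$
Then $x=Sx_\rho$, where $x_\rho$ and $\theta=\theta(\rho)$ do not depend on $S$. Put
$$
\psi(t)=\int_0^t(\ell-\mu)\,ds-\min_r\int_0^r(\ell-\mu)\,ds,\qquad
m(h)=\int_0^1\mu\,\one\{\psi<h\}\,dt .
$$
Thus $\psi$ is the cumulative net input per server at the critical load, measured from its minimum. Define $h_\rho$ by
$$
\int_0^{h_\rho}m(h)\,dh=d/S=\bmu(1-\rho).
$$

The periodic function $y=1+\psi-x_\rho$ satisfies $y'=(1-\rho)\ell-\mu(y-\psi)^+$. Both terms on the right have integral $d/S$ over the period. Hence the oscillation of $y$ is at most $d/S$. Since $\int_0^1\mu(h-\psi)^+dt=\int_0^hm$, the function $y$ takes the value $h_\rho$. So $|y-h_\rho|\le d/S$, and for every scale $w$,
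\begin{equation}\label{sand}
m\Bigl(h_\rho-\frac{wz+d}S\Bigr)\le\tau\kappa(z)\le m\Bigl(h_\rho-\frac{wz-d}S\Bigr),
\qquad S-x\le Sh_\rho+d .
\end{equation}
Note that $\tau\kappa(0)=\theta$. In the proofs below we assume that $\bmu\ge1$, changing the time unit if necessary.

\begin{theorem}\label{t2}
Assume that $\int_0^1\mu\,\one\{\ell=s\mu\}\,dt=0$ for every constant $s$. This holds, for example, if $\ell$ and $\mu$ are real analytic and not proportional. Then
$$
\lim_{S\to\infty}\ \sup_{0<\rho<1}\Bigl|\frac\gamma\Gamma-1\Bigr|=0 .
$$
For fixed $\rho$ we have $\gamma\to\theta(\rho)$.
\end{theorem}

{\bf Proof.} It suffices to consider sequences with $S\to\infty$ and $\rho\to\rho_0\in[0,1]$. The derivative of an absolutely continuous function vanishes almost everywhere on each level set. So the assumption implies that $m$ is continuous and that each set $\{x_\rho=1\}$ is null for $\mu\,dt$.

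If $\rho_0=1$, then $\int_0^{h_\rho}m\to0$. Hence $m(h_\rho+d/S)\to0$, and $\theta\to0$ by (\ref{sand}). By (\ref{taub}), $\Gamma\to0$, and Theorem \ref{t1} applies.

Let $\rho_0<1$. Put $\theta_0=\theta(\rho_0)>0$, with $x_0\equiv0$ if $\rho_0=0$. For $w=\sqrt{\bl}$ we have $\tau=1$, $w/S\to0$ and $B(z)\to-\theta_0z$. For this linear function $\Lambda=\theta_0$, the lowest eigenvalue of a harmonic oscillator. Lemma \ref{l2} gives $\Gamma\to\theta_0$. It remains to show that $\gamma\to\theta_0$.

Label the states by $u=k/S$. Let $x^u$ solve $x'=\rho_0\ell-\mu(x\wedge1)$ with $x^u(0)=u$, and put $T(u)=x^u(1)$, $u_*=x_{\rho_0}(0)$. Let $\Delta=\sup_{t\le1}|X(t)/S-x^u(t)|$. Gronwall's inequality and the exponential martingale bound in the proof of Lemma \ref{l3} give $\E e^{V\Delta}\to1$ for every fixed $V$, uniformly in $u$. Fix $\varepsilon>0$ and put
$$
\theta_\pm=\int_0^1\mu\,\one\{x_{\rho_0}<1\pm2\varepsilon\}\,dt .
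$$

If $u\le u_*+\varepsilon$, then $(T(u)-u_*)^+\le(u-u_*)^+$, and $I\ge\theta_-$ on $\{\Delta\le\varepsilon\}$. If $u>u_*+\varepsilon$, then $u_*\le T(u)\le u-c$ with $c=c(\varepsilon)>0$. Therefore $f(u)=\exp(\bmu(u-u_*)^+/c)$ satisfies $Kf\le(e^{-\theta_-}+o(1))f$.

If $|u-u_*|\le\varepsilon$, then $|T(u)-u_*|\le\varepsilon-c'$ with $c'=c'(\varepsilon)>0$, and $I\le\theta_+$ on $\{\Delta\le\varepsilon\}$. Therefore $f_0=\one\{|u-u_*|\le\varepsilon\}$ satisfies $Kf_0\ge(e^{-\theta_+}-o(1))f_0$. Apply Lemma \ref{l1} and let $\varepsilon\to0$.
\eop

We now describe the behaviour near the critical load. Assume that
\begin{equation}\label{power}
m(h)\sim p\,c_0h^{p-1}\quad(h\downarrow0)\qquad\mbox{for some }p>1,\ c_0>0 .
\end{equation}
If $\ell,\mu\in C^1$, $\mu>0$, and $\psi''>0$ wherever $\psi=0$, then $p=3/2$. If $\ell,\mu$ are step functions with $\mu>0$ and $\ell\ne\mu$ everywhere, then $p=2$. Put
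$$
L=\left(\bmu S^p/c_0\right)^{1/(p+1)},\qquad\beta=(1-\rho)L .
$$
Let $\Lambda_p(\beta)$ be the bottom of the spectrum of
$$
-\frac{d^2}{dy^2}+\frac14\bigl((y^+)^p-\beta\bigr)^2+\frac p2(y^+)^{p-1}\quad\mbox{in }L_2(\R),
$$
and let
\begin{equation}\label{betap}
\beta_p=\inf_g\frac{\int_0^\infty\bigl(4g'^2+(y^{2p}+2py^{p-1})g^2\bigr)dy}{2\int_0^\infty y^pg^2\,dy},
\end{equation}
with no boundary condition at $0$. Minimizing $y^p/2+p/y$ shows that $\beta_p\ge(p+1)2^{-1/(p+1)}$. On the negative half-line the potential equals $\beta^2/4$, and any $g$ can be extended there with arbitrarily small $\int g'^2$. Hence $\Lambda_p(\beta)=\beta^2/4$ for $\beta\le\beta_p$, and $\Lambda_p(\beta)<\beta^2/4$ for $\beta>\beta_p$.

\begin{theorem}\label{t3}
Assume {\rm(\ref{power})}, and let $S\to\infty$ and $\rho\to1$.

{\rm(a)} If $\beta\to\infty$, then $\gamma\sim p\,c_0^{1/p}\bigl(\bmu(1-\rho)\bigr)^{1-1/p}$.

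{\rm(b)} If $\beta\to\beta_0\in(0,\infty)$, then $\gamma\sim S\bmu L^{-2}\Lambda_p(\beta_0)$.

{\rm(c)} If $\limsup\beta<\beta_p$, then for all large $S$ we have the exact equality
$$
\gamma=H=\left(\sqrt{S\bmu}-\sqrt{\bl}\right)^2 .
$$
If $\liminf\beta>\beta_p$, then $\limsup\gamma/H<1$.
\end{theorem}

{\bf Proof.} We have
$$
h_\rho\sim\Bigl(\frac{\bmu(1-\rho)}{c_0}\Bigr)^{1/p}=\frac LS\beta^{1/p},\qquad
\frac dS=o(h_\rho),\qquad\frac{S\bmu}{L^2}=c_0\Bigl(\frac LS\Bigr)^{p-1}\to0 .
$$
By (\ref{sand}), $\theta\sim m(h_\rho)\to0$. So $\gamma\sim\Gamma$ by (\ref{taub}) and Theorem \ref{t1}.

In case (a) take $w=\sqrt{\bl/\theta}$. Then $\tau=\theta$ and $w^2/(Sh_\rho)^2=O(\beta^{-1-1/p})\to0$. By (\ref{sand}), $B(z)\to-z$. Lemma \ref{l2} gives $\Gamma\sim\theta\sim m(h_\rho)$, which proves (a).

Let $\beta\to\beta_0\in[0,\infty)$. Take $w=L$ and put $z_0=\beta_0^{1/p}$. By (\ref{sand}), locally uniformly,
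\begin{equation}\label{lim}
\kappa(z)\to\kappa^0(z)=p\bigl((z_0-z)^+\bigr)^{p-1},\quad
B(z)\to B^0(z)=\bigl((z_0-z)^+\bigr)^p-\beta_0 .
\end{equation}
For $\beta_0>0$, Lemma \ref{l2} now gives (b). Since $H\sim S\bmu L^{-2}\beta^2/4$, the second claim in (c) follows from (a) and (b).

For the first claim in (c) we may assume that $\beta\to\beta_0\in[0,\beta_p)$. The sequence with $w=L$ is admissible. By Lemma \ref{l1}, it suffices to find $f\ge1$ with $Kf\le e^{-H}f$.

Let $W^0$ and $\cE^0$ be the potential and the form built from $B^0$. By (\ref{betap}), for $J=(-\infty,z_0]$ and $y=z_0-z$,
$$
\cE^0_J(g)-\frac{\beta_0^2}4|g|_J^2\ge\Bigl(1-\frac{\beta_0}{\beta_p}\Bigr)
\int_J\Bigl(g'^2+\frac{y^{2p}+2py^{p-1}}4g^2\Bigr)\ge3c|g|_J^2
$$
with some $c>0$. By (\ref{robin}) we can fix $z_1\le z_0-1$ so far to the left that
$$
\cE^0_{[z_1,z_0]}(g)+\tfrac12B^0(z_1)g(z_1)^2\ge(\beta_0^2/4+2c)|g|^2_{[z_1,z_0]}\quad\mbox{for all }g.
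$$
Put $a=\beta_0^2/4+c$. Solve $g''=(W^0-a)g$ with $g(z_1)=1$ and $g'(z_1)=B^0(z_1)/2$. By (\ref{parts}), $g>0$ on $[z_1,z_0]$ and $g'(z_0)>0$. So $u=g'/g-B^0/2$ satisfies $u(z_1)=0$ and $u(z_0)>\beta_0/2$. By (\ref{sign}), $u\ge0$ and $\kappa^0(z_1)>a$.

Let $s=-\frac12L\ln\rho$, so that $s\to\beta_0/2$. Put
$$
F(z)=e^{s(z-z_0)}-\sigma e^{-(z-z_0)},\qquad\sigma=\frac{u(z_0)-s}{u(z_0)+1}.
$$
Then $\sigma$ has a limit in $(0,1)$, and $F'(z_0)/F(z_0)=u(z_0)$. Define $v=0$ for $z\le z_1$, $v=u$ on $[z_1,z_0]$, and $v=F'/F$ for $z\ge z_0$. For $z>z_0$,
$$
v'+v^2-2sv=-s^2-\sigma(1+s)^2e^{-(z-z_0)}/F(z).
$$
Combine this with (\ref{ric}) and (\ref{lim}). We see that $v$ satisfies the assumptions of Lemma \ref{l4} with $C_0=z_0+3$, $A=\kappa^0(z_1)+1$, a small fixed $\delta$, and some fixed $a'>\beta_0^2/4$ in place of $a$. Since $H=\tau(\beta_0^2/4+o(1))$, the function $f$ of that lemma satisfies $Kf\le e^{-H}f$ for $z\le z_0+3$.

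For $z\ge z_0$ we have $f(z)=c_1e^{sz}-c_2e^{-z}$, where $c_1,c_2$ have positive limits. Let the initial state satisfy $z>z_0+3$. Let $\hat X$ be the walk on the integers with rates $\lambda$ and $S\mu$, coupled to agree with $X$ until it falls below $S$. Define $\hat Z$ and $\hat N$ for this walk as before. The bounds (\ref{expm}) hold for $\hat N$. By the choice of $s$, and since $S\bmu\ge\bl$,
$$
\E e^{s\hat Z(1)}=e^{sz-H},\qquad
\E e^{-\hat Z(1)}\ge e^{-z+2\bl(\cosh(1/L)-1)}\ge e^{-z+\tau}.
$$
On the event $\hat N^*\le z-z_0-2$ we have $\hat Z(t)\ge z_0+2-d/L\ge z_0+1$ for all $t\le1$. By (\ref{sand}), on this event $\hat X\ge S$, and so $X=\hat X$ and $I=0$. The complement has probability $O(e^{-(z-z_0-2)/\sqrt\tau})$. The second moments of $f(Z(1))$, $e^{s\hat Z(1)}$ and $e^{-\hat Z(1)}$ are $O(e^{Cz})$ for a fixed $C$. By the Cauchy--Schwarz inequality, the complement contributes $o(\tau)e^{-z}$ to each expectation, uniformly in $z$. Hence
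$$
Kf(z)\le c_1e^{sz-H}-c_2e^{-z+\tau}+o(\tau)e^{-z}\le e^{-H}f(z),
$$
which completes the proof.
\eop

\begin{remark}
{\rm Constant intensities correspond formally to $p=1$ and $L=\sqrt S$. Then $\Lambda_1$ is the spectral gap of the Halfin--Whitt diffusion, and $\beta_1$ is the constant of \cite{gg}. For $p=3/2$ the transition occurs at $1-\rho$ of order $S^{-3/5}$, where the relaxation time is of order $S^{1/5}$. For $p=2$ these orders are $S^{-2/3}$ and $S^{1/3}$.}
\end{remark}

\section{Catastrophes}

Now let the queue also jump from $k\ge1$ to $0$ at rate $\xi_k(t)=\zeta_k\xi(t)$, as in \cite{zkk}, where $\zeta_k\ge0$ and $\xi\ge0$ is $1$-periodic. We keep the symbols $\gamma$ and $K$ for the queue without catastrophes. Put
$$
\nu=\sup_{0\le s\le1}\int_s^1\frac{dt}{1+\int_s^t\lambda(r)\,dr}.
$$

\begin{theorem}\label{t4}
Let $\xi\le M$ and $0\le\zeta_k-\zeta_{k+1}\le Mk^{-2}$, and put $\zeta=\lim\zeta_k$. There is a constant $C=C(\bmu,M)$ with the following property. If $\nu\le1/C$, then for the queue with catastrophes and any $k\ge1$, all limit points as $t\to\infty$ of
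$$
-\frac1t\ln\|\vp^k(t)-\vp^0(t)\|\quad\mbox{and}\quad-\frac1t\ln\bigl(E(t,k)-E(t,0)\bigr)
$$
lie within $C\nu$ of $\gamma+\zeta\bar\xi$. If $\zeta_k$ is constant, both limits equal $\gamma+\zeta\bar\xi$, with no condition on $\nu$.
\end{theorem}

{\bf Proof.} Let $F_k(s)$ be a solution of the backward Kolmogorov system of at most linear growth in $k$. Its increments $u_k=F_{k+1}-F_k$ solve the backward equation of $K(s,t)$ with the additional term $-\zeta\xi u+{\cal R}u$, where
$$
({\cal R}(s)u)_k=\xi(s)\Bigl[-(\zeta_{k+1}-\zeta)u_k+(\zeta_k-\zeta_{k+1})\sum_{j<k}u_j\Bigr].
$$
The last summand is absent for $k=0$. The Cauchy operator of this equation is $e^{-\zeta\int_s^t\xi}\,\tilde K(s,t)$, where
$$
\tilde K=\sum_{j\ge0}K_j,\quad K_0(s,t)=K(s,t),\quad K_j(s,t)=\int_s^tK(s,r){\cal R}(r)K_{j-1}(r,t)\,dr .
$$
All off-diagonal coefficients of the equation are nonnegative, so $\tilde K$ is a positive operator. Thus the process is stochastically monotone, and (\ref{TV}) remains valid. Formula (\ref{FK}) holds with $e^{-\zeta\int_0^t\xi}\tilde K(0,t)$ in place of $K(0,t)$. If $\zeta_k$ is constant, then ${\cal R}=0$ and the claim follows.

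In general, put $q(k)=1/(k+1)$, and let $f\ge0$ be bounded and nondecreasing. If $|u|\le f$, then $|{\cal R}u|\le4M^2qf$. Let $P(s,r)$ be the transition operator of the queue without catastrophes, and let $0\le s\le r\le1$. Since $q$ decreases and $f$ does not, Chebyshev's inequality for monotone functions gives
$$
K(s,r)(qf)\le P(s,r)q\cdot P(s,r)f\le e^{\bmu}\,P(s,r)q(0)\,K(s,r)f .
$$
The queue dominates the infinite-server queue. Started empty at time $s$, the latter has at time $r$ a Poisson law with mean at least $e^{-\bmu}\int_s^r\lambda$. Hence
$$
P(s,r)q(0)\le\frac{2e^{\bmu}}{1+\int_s^r\lambda}.
$$
By induction, $|K_j(s,t)f|\le(C'\nu)^jK(s,t)f$ for $0\le s\le t\le1$, where $C'=8M^2e^{2\bmu}$. If $C'\nu\le1/4$, then
$$
(1-2C'\nu)K(s,t)f\le\tilde K(s,t)f\le(1+2C'\nu)K(s,t)f .
$$
These inequalities can be iterated over successive periods, because $\tilde K$ is positive and $K$ preserves monotonicity. Taking $f=\one$ proves the theorem.
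\eop

\section{Example}

We take the service and catastrophe rates of the example in \cite{zkk}, and scale its arrival rate to the load $\rho$:
$$
\lambda(t)=3S\rho(1+\sin2\pi t),\quad\mu(t)=3+2\cos2\pi t,\quad\xi_k(t)=\Bigl(1+\frac1k\Bigr)(1-\sin2\pi t).
$$
Here $\psi'=3\sin2\pi t-2\cos2\pi t$. At the unique minimum of $\psi$ on the period we have $\psi''=2\pi\sqrt{13}$ and $\mu=3+6/\sqrt{13}$. Thus (\ref{power}) holds with
$$
p=\frac32,\qquad c_0=\frac43\cdot\frac{3+6/\sqrt{13}}{(\pi\sqrt{13})^{1/2}}\approx1.848,\qquad L\approx1.214\,S^{3/5}.
$$
Also $\beta_{3/2}\ge\frac52\cdot2^{-2/5}>1.89$. For the queue without catastrophes, Theorems \ref{t2} and \ref{t3} give the following as $S\to\infty$.

\begin{itemize}
\item If $\rho$ is fixed, then $\gamma\to\theta(\rho)$. This number is found from the scalar equation (\ref{fluid}).
\item If $S^{-3/5}\ll1-\rho\ll1$, then $\gamma/(1-\rho)^{1/3}\to\frac32(3c_0^2)^{1/3}\approx3.26$.
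\item If $(1-\rho)L\to\beta_0\in(0,\infty)$, then $S^{1/5}\gamma/\Lambda_{3/2}(\beta_0)\to(3c_0^4)^{1/5}\approx2.04$.
\item If $1-\rho\le1.5\,S^{-3/5}$ and $S$ is large enough, then $\gamma=3S(1-\sqrt\rho)^2$.
\end{itemize}

Geometric weights give at most $3(1-\rho)$. In the third regime this is smaller than the true rate by a factor of order $S^{2/5}$.

Finally, $\int_s^t\lambda\ge c\,S\rho(t-s)^3$ for $0\le s\le t\le1$, with an absolute $c>0$. So $\nu=O(S^{-1/3})$ when $\rho$ is bounded away from zero. By Theorem \ref{t4}, the upper and lower rates of convergence of the queue with catastrophes both equal $1+\gamma+O(S^{-1/3})$. In the first three regimes the error term is negligible compared with $\gamma$.

\end{document}
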